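# ON THE COST OF THE SHORT-RUN MCMC GRAPHICAL LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atchadé et al. (2023) fit $p$-dimensional Gaussian graphical models by a stochastic proximal gradient method that replaces matrix inversion with $B$ Langevin chains of length $L$. An iteration then costs $O(BLp^2)$ instead of $O(p^3)$. We ask how much of this saving survives once the iterations are counted. Fix the sampler, and take a diagonal initial value, an approximately sparse sample covariance, and a penalty $\lambda=p^{-\alpha}$ with $0\le\alpha<1/2$. We show that batches of size $o(\lambda^{-2}\log p)$ require $p^{1-o(1)}(p\lambda^2)^{-1/(2L)}$ chains in total: with fewer, deterministic step-sizes that sum to a positive constant make the iterates explode. The exponent is attained for every $\alpha$ when the sample covariance is the identity. For fixed $\lambda$ and $B$ it is attained whenever the noiseless iterates stay sparse in a row-sum sense, and the cost is then $p^{3-1/(2L)}$ up to one logarithm.

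*Key words and phrases.* Energy-based models, short-run MCMC, graphical lasso, stochastic proximal gradient, lower bounds.

## 1. Introduction

The graphical lasso (Yuan and Lin (2007); Friedman et al. (2008)) estimates a sparse precision matrix by $\ell^1$-penalized likelihood. Its proximal gradient solver inverts a $p\times p$ matrix at each step (Rolfs et al. (2012)). Atchadé et al. (2023) avoid the inversion by treating the Gaussian family as a generative energy-based model and fitting it with the short-run MCMC method of Nijkamp et al. (2019). They report a five-fold gain at $p=5000$, with $B=30$ chains of length $L=10$ per iteration. If the number of iterations stayed bounded, this gain would grow linearly in $p$.

To our knowledge, the dependence of the number of iterations on $p$ has not been determined. The convergence theorem of Atchadé et al. (2023) has no penalty and gives no rate. Atchadé et al. (2017) assume a Lipschitz gradient. Agoritsas et al. (2023) analyze the averaged short-run dynamics of the unpenalized Gaussian model. The closest work is Atchadé et al. (2015), which uses exact Gaussian samples and growing batches, and proves upper bounds of order $p^3$.

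**1.1. Main contributions.** We count the total number of chains simulated. Each costs order $p^2$ operations in the accounting of Atchadé et al. (2023). The sampler is fixed, the initial value is diagonal, the sample covariance is approximately sparse, and $p\lambda^2\to\infty$.

Our main result, Theorem 1, is that deterministic step-sizes cannot add up to a positive constant without an explosion, unless the number of chains is at least of order
$$p\,(p\lambda^2)^{-1/(2L)}\,e^{-C_0B\lambda^2}.$$
With fixed $B$ and $\lambda$, the gain over $p^3$ is therefore at most of order $p^{1/(2L)}$. For $L=10$ this is $p^{0.05}$.

We then show that this exponent is the right one. For fixed $\lambda$ and $B$, it is attained up to a factor $\log p$ on any data whose noiseless iterates stay sparse in a row-sum sense (Theorem 3). For polynomially small $\lambda$ and $B=o(\lambda^{-2}\log p)$, it is attained up to $p^{o(1)}$ when the sample covariance is the identity (Theorem 4). In that example the total number of chains falls to order $\lambda^{-2}\log p$ once a single batch is a large enough multiple of that size. So enlarging the batch reduces the total work by a power of $p$.

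Some ingredients are known in other settings. Stochastic proximal gradient iterates need not identify the support (Poon et al. (2018)). The scale $\lambda^{-2}\log p$ is that of covariance thresholding (Bickel and Levina (2008)). An entrywise function of a sample covariance matrix inherits large eigenvalues from its linear component (Cheng and Singer (2013); Deshpande and Montanari (2016); Fan and Montanari (2019)), and this idea underlies Lemma 7. These matrix results concern a single thresholding of independent samples. Here the thresholded matrix generates the next samples, and the exponent $1/(2L)$ comes from that feedback.

Section 2 describes the algorithm and Section 3 states the bounds. Section 4 combines them in an example, and Section 5 discusses their scope. The proofs are in Section 6.

## 2. The graphical lasso with short-run MCMC

We write $\langle A,A'\rangle=\mathsf{Tr}(A^\top A')$. The Frobenius and spectral norms are $\|A\|_F$ and $\|A\|_{\rm op}$, and $|\cdot|$ is the Euclidean norm. We also use
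$$\|A\|_1=\sum_{a,b}|A_{ab}|,\qquad \|A\|_\infty=\max_{a,b}|A_{ab}|,\qquad \|A\|_{\rm row}=\max_a\sum_b|A_{ab}|.$$
Soft-thresholding, $s_h(x)=\mathrm{sign}(x)(|x|-h)_+$, acts entrywise on matrices.

Fix $L\ge1$ and $\rho,\sigma>0$. Given a symmetric matrix $\theta$, a *chain* starts from $\mathbf N(0,I_p)$ and makes $L$ moves $x\mapsto(I-\rho\theta)x+\sigma Z$, each with a new $Z\sim\mathbf N(0,I_p)$. Its output has law $\mathbf N(0,f(\theta))$, where
$$f(x)\stackrel{\rm def}{=}(1-\rho x)^{2L}+\sigma^2\sum_{j=0}^{L-1}(1-\rho x)^{2j}.$$
Equation (14) of Atchadé et al. (2023) is the case $\sigma^2=\rho$, and the Langevin scaling is $\sigma^2=2\rho$. Let $S$ be the sample covariance and $\lambda$ the penalty. After absorbing a factor $1/2$ into the step-size and the penalty, their procedure reads as follows.

**Algorithm 1.** Choose $\theta_0$, a batch size $B$, and deterministic step-sizes $\gamma_k>0$. For $k=1,2,\dots$:

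1. Run $B$ independent chains at $\theta_{k-1}$, and let $\widehat\Sigma_k$ be the average of $XX^\top$ over their outputs $X$.
2. Set $\theta_k=s_{\gamma_k\lambda}\big(\theta_{k-1}+\gamma_k(\widehat\Sigma_k-S)\big)$.

The *noiseless iterates* $\bar\theta_k$ start at $\theta_0$ and use $f(\bar\theta_{k-1})$ in place of $\widehat\Sigma_k$. We put $t_k=\gamma_1+\dots+\gamma_k$ and $k_\delta=\min\{k:t_k\ge\delta\}$.

All limits are as $p\to\infty$. The quantities $S,\lambda,\theta_0,B$ and $\gamma_k$ may depend on $p$, while $L,\rho,\sigma$ and the constant $K$ below may not.

## 3. The number of chains

**H 1.** *We have $0<\lambda\le1$ and $p\lambda^2\to\infty$. The matrix $S^\circ\stackrel{\rm def}{=}s_{\lambda/4}(S)$ satisfies $\|S^\circ\|_{\rm row}\le K$. The matrix $\theta_0$ is diagonal with entries in $[0,K]$.*

We treat $S$ as fixed. For $n$ Gaussian observations whose covariance has bounded row sums, the condition on $S$ holds with high probability when $\lambda\le1$ is a large enough multiple of $\sqrt{\log p/n}$.

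**3.1. A lower bound.** Let $Q_{j,k}=\sum_{i=j+1}^k\gamma_i\widehat\Sigma_i\succeq0$. Since $s_h$ moves each entry by at most $h$,
$$\theta_k=\theta_j+Q_{j,k}-(t_k-t_j)(S^\circ+\lambda V_{j,k}),\qquad \|V_{j,k}\|_\infty\le2. \tag{1}$$
Hence $\langle U,\theta_k\rangle\ge\langle U,\theta_0\rangle-(K+2)t_kp$ whenever $U\succeq0$ and $\|U\|_{\rm row}\le1$. Suppose that a target $\theta_\star$ satisfies $\langle U,\theta_0-\theta_\star\rangle\ge2\epsilon p$ for some such $U$. Then $\|\theta_k-\theta_\star\|_F\le\epsilon\sqrt p$ forces $t_k\ge\epsilon/(K+2)$. For such targets the step-sizes must add up to a constant, and the next result gives the price of that.

**Theorem 1.** *There is a constant $C_0$, depending only on $\sigma$, with the following property. Assume H1, fix $\delta>0$, and set*
$$N_\star\stackrel{\rm def}{=}p\,(p\lambda^2)^{-1/(2L)}e^{-C_0B\lambda^2}.$$
*If $Bk_\delta=o(N_\star)$, then $\inf_{k\ge k_\delta}\|\theta_k\|_F/\sqrt p\to\infty$ in probability.*

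*Proof.* See Section 6.1. □

The step-sizes need not be monotone or bounded. The conclusion covers all later iterates, so decreasing the step-size afterwards does not repair the damage.

**Corollary 2.** *Assume H1. For any batch size, the conclusion of Theorem 1 holds if $Bk_\delta\le\lambda^{-2}\log(p\lambda^2)/(4C_0)$.*

*Proof.* The same bound holds for $B$, so $N_\star\ge\lambda^{-2}(p\lambda^2)^{1/4}$. □

Take $\lambda\asymp\sqrt{\log p/n}$. Theorem 1 then says that batches of size $o(n)$ need $p^{1-1/(2L)-o(1)}n^{1/(2L)}$ chains. When $n\asymp p$, the proportion used in the experiments of Atchadé et al. (2023), Corollary 2 says that every batch size costs at least order $p^3/\log p$.

The exponent has a simple heuristic explanation. The threshold takes about $M=\lambda^{-2}$ chains to erase one rank-one update. So $\theta_k$ carries about $M$ spurious eigenvalues of size $z=\gamma p/B$. The sampler raises them to the power $2L$, which changes a typical covariance entry by $z^{2L}\sqrt M/p$. This stays below the threshold $\lambda$ as long as $z^{2L}\lesssim p\lambda^2$.

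**3.2. Matching upper bounds.** We now take a constant step-size $\gamma$ and a fixed horizon $T$.

**H 2.** *The matrix $\bar A$ with entries $\bar A_{ab}=\max_{k\le T/\gamma}|(\bar\theta_k)_{ab}|$ satisfies $\|\bar A\|_{\rm row}\le K$.*

**Theorem 3.** *Assume H1 and H2, and fix $\epsilon>0$. There are constants $c,C>0$ with the following property. Let $p^{-3}\le\gamma\le1$, and suppose that*
$$\text{(a)}\quad \gamma\le c\,\frac{B\lambda(\lambda p)^{1/(2L)}}{p\log p},\qquad\text{or}\qquad\text{(b)}\quad B\ge C\lambda^{-2}\log p .$$
*Then with probability tending to one, for all $k\le T/\gamma$,*
$$\|\theta_k-\bar\theta_k\|_\infty\le\epsilon\lambda\quad\text{and}\quad\|\theta_k-\bar\theta_k\|_F\le\epsilon\sqrt p.$$

*Proof.* See Section 6.2. □

For fixed $\lambda$ and $B$, part (a) uses $O(p^{1-1/(2L)}\log p)$ chains, which matches Theorem 1 up to the logarithm. For small $\lambda$ it loses a power of $\lambda$. We remove this loss when $S=I$.

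**Theorem 4.** *Let $S=I$, $\theta_0=a_0I$, and $p^{-\alpha}\le\lambda\le1$ for a fixed $\alpha<1/2$. Assume H2 and fix $\epsilon>0$. If*
$$B\le\lambda^{-2}\log p\quad\text{and}\quad p^{-3}\le\gamma\le B\,p^{-1-\epsilon}(p\lambda^2)^{1/(2L)},$$
*then $\max_{k\le T/\gamma}\|\theta_k-\bar\theta_k\|_F/\sqrt p\to0$ in probability.*

*Proof.* See Section 6.3. □

## 4. An illustration with independent variables

Let $S=I$ and $\theta_0=a_0I$, where $a_0\in(0,1/\rho]$ is fixed and $f(a_0)<1$. This includes the sampler and initial value of Atchadé et al. (2023), namely $\sigma^2=\rho<1$ and $a_0=1$. Indeed, $f(1)$ is then a strict convex combination of $1$ and $1/(2-\rho)$.

The function $f$ decreases strictly on $[0,1/\rho]$, and $f(0)>1$. Define $\hat a\le a_1<a_0$ in this interval by $f(\hat a)=\min\{1+\lambda,f(0)\}$ and $f(a_1)=1$. Then $\hat aI$ is a fixed point of the noiseless iteration. Fix $0<\epsilon<(a_0-a_1)/2$. Let $N(B)$ be the least value of $Bk$ for which some step-size sequence gives
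$$\mathbb P\big(\|\theta_k-\hat aI\|_F\le\epsilon\sqrt p\big)\ge1/2 .$$

**Corollary 5.** *In this example the following hold.*

1. *For fixed $\lambda\in(0,1]$ and $B$, we have $c\,p^{1-1/(2L)}\le N(B)\le C\,p^{1-1/(2L)}\log p$.*
2. *If $\lambda=p^{-\alpha}$ with $0\le\alpha<1/2$, and $B=o(\lambda^{-2}\log p)$, then $N(B)=p^{\,1-(1-2\alpha)/(2L)+o(1)}$.*
3. *For the same $\lambda$, we have $\min_BN(B)\asymp\lambda^{-2}\log p$.*

*Proof.* Since $\mathsf{Tr}\,\theta_k\ge(a_0-2t_k)p$, success requires $t_k\ge\epsilon/2$. It also requires $\|\theta_k\|_F=O(\sqrt p)$. The lower bounds follow from Theorem 1 and Corollary 2, applied along subsequences.

For the upper bounds, let $\gamma\le\min\{1,1/\max_{[0,1/\rho]}|f'|\}$. Then $\bar\theta_k=\bar a_kI$, and the update of $\bar a_k$ is nondecreasing and fixes $\hat a$. Hence
$$\hat a\le\bar a_k\le\big(\bar a_{k-1}-\gamma[f(\hat a)-f(\bar a_{k-1})]\big)_+ .$$
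So H2 holds, and $\bar a_k\le\hat a+\epsilon/2$ once $k\gamma$ exceeds a constant. Apply Theorem 3(a), Theorem 4 and Theorem 3(b), respectively. □

## 5. Further discussion

With small batches, the length of the chain enters the exponent of the running time. Longer chains bring the cost closer to that of matrix inversion. Under H1 and H2, the remedy is a batch of size $C\lambda^{-2}\log p$. At the usual penalty this means simulating about as many points per iteration as there are observations.

The lower bound concerns Algorithm 1 and not the graphical lasso problem itself. We have not treated adaptive step-sizes, spectral projections or the case $\sigma=0$. The upper bounds compare the algorithm with its noiseless version, so they do not address the bias of replacing $\theta^{-1}$ by $f(\theta)$. The results are asymptotic and do not dispute the timings reported at $p=5000$. We do not know whether Theorem 4 extends to all data satisfying H1 and H2.

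## 6. Proofs

Throughout, $p$ is large, and $c,C$ denote positive constants that depend only on the fixed parameters. Let $\mathcal F_k$ be the history up to iteration $k$, and put
$$r=(p\lambda^2)^{1/(2L)},\qquad\kappa=B\lambda^2,\qquad c_1=\sigma^4/16.$$

### 6.1. Proof of Theorem 1

The first lemma says that the algorithm does not recover from a large positive direction.

**Lemma 6.** *Let $U\succeq0$ and $\beta$ be $\mathcal F_j$-measurable, with $\mathsf{Tr}\,U=1$, $\beta\ge K+2\lambda\|U\|_1$ and $z=\langle U,\theta_j\rangle\ge4/\rho$. With conditional probability at least $1-C\sqrt{\beta/z^{2L}}$,*
$$\langle U,\theta_k\rangle\ge z/4+\beta(t_k-t_j)/2\quad\text{for all }k\ge j. \tag{2}$$

*Proof.* Put $z_k=\langle U,\theta_k\rangle$ and $Y_k=\langle U,\widehat\Sigma_k\rangle\ge0$. By (1), $z_k\ge z_{k-1}+\gamma_k(Y_k-\beta)$. Let $j'$ be the first index with $\beta(t_{j'}-t_j)\ge z/2$. For $j\le k<j'$, both (2) and $z_k\ge z/2$ hold. For these $k$, Jensen's inequality gives
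$$\mathbb E(Y_{k+1}\mid\mathcal F_k)\ge\langle U,(I-\rho\theta_k)^{2L}\rangle\ge(\rho z_k-1)^{2L}\ge\mu\stackrel{\rm def}{=}(\rho z/4)^{2L}.$$
Conditionally, $Y_{k+1}$ is a nonnegative combination of independent $\chi_1^2$ variables. So $\mathbb E(e^{-uY_{k+1}}\mid\mathcal F_k)\le(1+2u\mu)^{-1/2}$ for $u>0$.

If $j'<\infty$, let $\tau=t_{j'}-t_j$ and $A=\sum_{j<k\le j'}\gamma_kY_k$. Multiplying these bounds gives $\mathbb E(e^{-uA}\mid\mathcal F_j)\le(2u\tau\mu)^{-1/2}$. Taking $u=1/(5\beta\tau)$ shows that $A\ge5\beta\tau$, except with probability $C\sqrt{\beta/z^{2L}}$. In that case $z_{j'}\ge z+4\beta\tau\ge3z$.

Now repeat from $j'$. Inequality (2) for $j'$ implies it for $j$, and the failure probabilities decrease geometrically. □

The second lemma bounds how much of the fresh noise a threshold can cancel.

**Lemma 7.** *There are $\lambda_0,c,C_1>0$, depending only on $\sigma$, such that the following holds when $\lambda\le\lambda_0$ and $\kappa\ge c_1$. Let $w,w'\in\mathbb R^B$, let $z,z'$ be independent $\mathbf N(0,I_B)$, and let $\psi$ be a primitive of the indicator of an interval of length $2\lambda$. Then*
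$$\mathbb E\Big[\langle z,z'\rangle\,\psi\big(\langle w+\sigma z,w'+\sigma z'\rangle/B\big)\Big]\le\sigma^2(1-ce^{-C_1\kappa}).$$

*Proof.* By symmetry assume $|w|\le|w'|$. Put $x'=w'+\sigma z'$, $e=x'/|x'|$ and $\xi=\langle z,e\rangle$. Integrate by parts in $z'$, and then average over the part of $z$ orthogonal to $e$. The expectation becomes
$$\sigma^2\,\mathbb E\Big[\mathbf 1_J(\xi)\Big(1+\frac{\xi^2-1}{B}+\frac{\xi\langle w,e\rangle}{\sigma B}\Big)\Big], \tag{3}$$
where $J$ is an interval determined by $x'$, of length $\ell=2\lambda B/(\sigma|x'|)$.

Condition on $x'$ and let $P=\mathbb P(\xi\notin J)$. We claim that $|\mathbb E\,\xi\mathbf 1_J(\xi)|\le2\ell P$. The left side is always at most $\ell/4$, which suffices if $P\ge1/8$. Otherwise $J=[-u,v]$ with $1\le u,v\le\ell$, and the left side is $|\varphi(u)-\varphi(v)|$, with $\varphi$ the normal density. The claim then follows from $\varphi(u)\le2u\,\mathbb P(\xi>u)$ for $u\ge1$.

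With $R=|w'|/|x'|$, the conditional mean of the bracket in (3) is thus at most
$$1-P\,(1-1/B-4\lambda R/\sigma^2).$$
Take $\lambda_0\le\sigma^2/64$, and small enough that $B\ge c_1/\lambda_0^2$ is large. The last display is then at most $1-P/2$ if $R\le4$, and at most $1+R/16$ in any case.

A ball of radius $u$ in $\mathbb R^B$ has volume at most $(2\pi e/B)^{B/2}u^B$. Multiplying by the maximal density of $x'$ on the ball gives, uniformly in $w'$,
$$\mathbb P(R\ge u)\le(2/u)^B\ \ (u\ge2),\qquad \mathbb P(|x'|<\sigma\sqrt B/2)\le(e/4)^{B/2}.$$
In particular $\mathbb E\,R\mathbf 1_{R>4}\le8\cdot2^{-B}$. If $|x'|\ge\sigma\sqrt B/2$, then $P\ge\mathbb P(|\xi|>2\sqrt\kappa/\sigma^2)\ge ce^{-4\kappa/\sigma^4}$. So (3) is at most $\sigma^2(1-ce^{-4\kappa/\sigma^4}+2^{-B})$. Since $B\ge\kappa/\lambda_0^2$ and $\kappa\ge c_1$, the last term is absorbed when $\lambda_0$ is small. □

We now prove the theorem. Put $C_2=8/(\sigma\lambda_0)^2$ and $C_0=2\max(C_1,C_2)+1$. Choose $\omega\to\infty$ with $\omega\le r$ and $Bk_\delta\le N_\star/\omega$. Let
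$$\varepsilon^2=N_\star/p=r^{-1}e^{-C_0\kappa}.$$

*Step 1: a block with large steps.* Let $m=\max(1,\lfloor c_1/\kappa\rfloor)$ and $M=mB$. Then $c_1/2\le M\lambda^2\le\max(c_1,\kappa)$. Also $M\le CN_\star/\omega$, because either $M=B$, or $\kappa\le c_1$ and $M\le c_1p/r^{2L}$.

Cut $\{1,\dots,k_{\delta/2}\}$ into at most $1+k_\delta/m$ blocks of at most $m$ consecutive iterations. Let $(j,j']$ be the block with the largest duration $\tau=t_{j'}-t_j$. Then $t_j<\delta/2$, and
$$\tau p/M\ge c\,\omega/\varepsilon^2,\qquad M/p\le C\varepsilon^2. \tag{4}$$

Suppose that $\mathsf{Tr}\,\theta_k>\omega p$ for some $k\le k_{\delta/2}$. Apply Lemma 6 at the first such $k$, with $U=I/p$ and $\beta=K+2$. Outside an event of vanishing probability, all later iterates have Frobenius norm at least $\omega\sqrt p/4$, as required.

We may therefore work on the event that there is no such $k$, and all $O_P$ bounds below are restricted to it. On this event, (1) gives $\mathsf{Tr}\,Q_{0,k}\le C(\omega+t_k)p$ for $k\le k_{\delta/2}$. Consequently
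$$\|\theta_j\|_F\le C\omega p,\qquad \min_a(\theta_j)_{aa}\ge-C,\qquad\mathsf{Tr}\,Q_{j,j'}\le C(\omega+\tau)p. \tag{5}$$

*Step 2: testing against the last noise of each chain.* Index the chains of the block by $l$. Write their outputs as $X_l=W_l+\sigma Z_l$, where $Z_l$ is the noise of the last move. It is independent of $W_l$ and of earlier iterations. Let $g_l=\gamma_k/B$ for a chain of iteration $k$, and set
$$\Gamma^2=\sum_lg_l^2\ge\tau^2/M,\qquad U'=\sum_lg_lZ_lZ_l^\top.$$
We have $\sum_lg_l^2|Z_l|^4=\Gamma^2p^2(1+O_P(p^{-1/2}))$. The cross terms of $\|U'\|_F^2$ have mean at most $\tau^2p=o(\Gamma^2p^2)$. Hence
$$\mathsf{Tr}\,U'=\tau p\,(1+o_P(1)),\qquad\|U'\|_F=\Gamma p\,(1+o_P(1)). \tag{6}$$

By (5) and (6), with probability tending to one $g_l|W_l|^2\le C(\omega+\tau)p$ for all $l$. Multiply the $l$-th term of $\sum_lg_l^2\langle Z_l,W_l\rangle^2$ by the indicator of the $l$-th bound. The resulting sum has mean at most $C\tau(\omega+\tau)p$, which is at most $C\varepsilon^2\Gamma^2p^2$ by (4). The triangle inequality now gives
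$$\langle U',Q_{j,j'}\rangle\ge\sum_lg_l^2\langle Z_l,X_l\rangle^2\ge(\sigma^2-O_P(\varepsilon))\,\Gamma^2p^2 .$$

Given $\mathcal F_j$, the variable $\langle U',\theta_j\rangle$ has mean $\tau\mathsf{Tr}\,\theta_j\ge-C\tau p$ and variance $2\Gamma^2\|\theta_j\|_F^2$. Also $\tau\langle U',S^\circ\rangle\le K\tau\mathsf{Tr}\,U'$. By (4), each of $\tau p$, $\Gamma\omega p$ and $\tau^2p$ is $O(\varepsilon^2\Gamma^2p^2)$. So (1) yields
$$\langle U',\theta_{j'}\rangle\ge(\sigma^2-O_P(\varepsilon))\,\Gamma^2p^2-\tau\lambda\langle U',V_{j,j'}\rangle. \tag{7}$$

*Step 3: a large direction.* We construct $\mathcal F_{j'}$-measurable $U\succeq0$ and $\beta$, with $\mathsf{Tr}\,U=1$, such that with probability tending to one $z=\langle U,\theta_{j'}\rangle$ satisfies
$$\beta\ge K+2\lambda p\|U\|_F,\qquad z^{2L}\ge c\,\omega^{2L}\beta,\qquad z\ge ce^{-C_0\kappa/2}\beta\tau. \tag{8}$$

*Case 1: $\kappa\le c_1$.* The term subtracted in (7) is at most
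$$2\tau\lambda p\|U'\|_F\le(2\lambda\sqrt M+o_P(1))\Gamma^2p^2\le(\sigma^2/2+o_P(1))\Gamma^2p^2.$$

*Case 2: $\kappa>c_1$ and $\lambda\le\lambda_0$.* The block is a single iteration. Let $z_a\in\mathbb R^B$ collect the $a$-th coordinates of the $Z_l$. The term subtracted in (7) is
$$\Gamma^2\sum_{a,b}\langle z_a,z_b\rangle\,\psi_{ab}\big((\widehat\Sigma_{j'})_{ab}\big),$$
where each $\psi_{ab}$ is $\mathcal F_j$-measurable, is as in Lemma 7, and satisfies $|\psi_{ab}|\le2\lambda$.

Condition on $\mathcal F_j$ and on all $W_l$. The diagonal part of the sum is $O_P(Bp)$. By Lemma 7, the off-diagonal part has mean at most $\sigma^2(1-ce^{-C_1\kappa})p^2$. Its variance is at most $C\kappa p^3$, since terms with disjoint indices are independent. Both errors are $O_P(\varepsilon p^2)$ by (4), and $\varepsilon=o(e^{-C_1\kappa})$.

In both cases we conclude that $\langle U',\theta_{j'}\rangle\ge ce^{-C_1\kappa}\Gamma^2p^2$. Take $U=U'/\mathsf{Tr}\,U'$ and $\beta=4\lambda p\Gamma/\tau$. The first part of (8) follows from (6) and $\beta\ge\lambda\sqrt p\to\infty$. With $y=\Gamma\sqrt M/\tau\ge1$, we have
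$$z\ge ce^{-C_1\kappa}y^2\,\frac{\tau p}{M}\ge c\,\omega ry^2,\qquad\beta\le Cr^{2L}y,\qquad\frac z{\beta\tau}\ge\frac{ce^{-C_1\kappa}}{\lambda\sqrt M}\ge\frac{ce^{-C_1\kappa}}{\sqrt{1+\kappa}}.$$
These give the other two parts.

*Case 3: $\kappa>c_1$ and $\lambda>\lambda_0$.* Again the block is a single iteration. Let $x=\sqrt{8B}/\sigma$ and $u_a=\mathrm{sign}(Z_{1a})\mathbf 1\{|Z_{1a}|\ge x\}$. Then $q=\mathbb P(u_a\ne0)\ge ce^{-C_2\kappa}$. So $q^2\ge cr\varepsilon^2$, and $\nu=|u|^2=qp(1+o_P(1))$.

By Step 2 and (4), $|W_1|\le C\varepsilon p$ with probability tending to one. Since $u$ is centered and independent of $W_1$, we get $\langle u,W_1\rangle=o_P(\nu)$. Thus $\langle u,X_1\rangle^2\ge7B\nu^2$ with probability tending to one. By (5), $u^\top\theta_ju\ge-O_P(\omega p)$, whereas $\tau\nu^2\ge c\omega rp$ by (4). Therefore (1) gives
$$u^\top\theta_{j'}u\ge\tau(7\nu^2-K\nu-2\nu^2)-O_P(\omega p)\ge\tau\nu^2.$$
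Take $U=uu^\top/\nu$ and $\beta=3p\le Cr^{2L}$. Then $z\ge cq\tau p\ge c\omega r$, and (8) follows.

*Step 4: conclusion.* By (8), Lemma 6 applies at $j'$ with vanishing failure probability. For all $k\ge k_\delta$ it gives
$$\langle U,\theta_k\rangle\ge ce^{-C_0\kappa/2}\beta(t_k-t_j)\ge ce^{-C_0\kappa/2}\lambda p\|U\|_F.$$
Hence $\|\theta_k\|_F^2/p\ge ce^{-C_0\kappa}\lambda^2p=c\lambda^2N_\star r\ge c\lambda^2M\omega r\to\infty$. □

### 6.2. Proof of Theorem 3

We first record some scalar facts, which are also used in Section 6.3. Let $x_k=s_{\gamma\lambda}(x_{k-1}+u_k)$ and $x_k'=s_{\gamma\lambda}(x'_{k-1}+u'_k)$, with $x_0=x_0'$. The map $s_{\gamma\lambda}$ is odd, nondecreasing and 1-Lipschitz, so
$$(x_k)_+\le\big((x_{k-1})_++u_k-\gamma\lambda\big)_+,\qquad(x_k-x_k')_+\le\big((x_{k-1}-x'_{k-1})_++u_k-u_k'\big)_+.$$
Unrolling these recursions as in Lindley (1952), for both signs, gives
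$$|x_k|\le|x_0|+\max_I\Big(\Big|\sum_{i\in I}u_i\Big|-\gamma\lambda|I|\Big)_+,\qquad|x_k-x_k'|\le\max_I\Big|\sum_{i\in I}(u_i-u'_i)\Big|, \tag{9}$$
where $I$ ranges over the intervals ending at $k$.

Let $\xi_k$ be an entry of $\widehat\Sigma_k-\mathbb E(\widehat\Sigma_k\mid\mathcal F_{k-1})$. Suppose that the coordinates of the chains have bounded conditional variances. Then $\mathbb E(e^{u\xi_k}\mid\mathcal F_{k-1})\le e^{Cu^2/B}$ for $|u|\le B/C$. For an interval $I$ with $|I|\le T/\gamma$, Chernoff's bound gives
$$\mathbb P\Big(\Big|\sum_{i\in I}\xi_i\Big|>\frac{\lambda|I|}4+x\Big)\le2e^{-cB\lambda(\lambda|I|+x)}\qquad(x\ge0), \tag{10}$$
$$\mathbb P\Big(\gamma\Big|\sum_{i\in I}\xi_i\Big|>x\Big)\le2e^{-cBx^2/\gamma}\qquad(0\le x\le1). \tag{11}$$
There are only polynomially many entries and intervals, since $\gamma\ge p^{-3}$.

Let $\tilde f$ be the polynomial whose coefficients are the absolute values of those of $f$. Let $\mathcal G$ consist of the diagonal and of the pairs with $|S_{ab}|>\lambda/2$ or $\tilde f(\bar A)_{ab}>\lambda/8$. By H1 and H2, $\mathcal G$ has at most $C/\lambda$ pairs per row. Outside $\mathcal G$ we have $|(f(\bar\theta_k)-S)_{ab}|\le5\lambda/8$, so $\bar\theta_k$ vanishes there.

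Write $\theta_k-\bar\theta_k=D_k+E_k$ for the parts on and off $\mathcal G$. Take small constants $\eta'\ll\eta$ and put $h=\eta'(\lambda p)^{1/(2L)}/p$. Let $\nu$ be the first index $k$ with $\|D_k\|_\infty>\eta\lambda$ or $\|E_k\|_\infty>h$.

For $k<\nu$, the matrix $\bar\theta_k+D_k$ has row sums at most $K+1$. By telescoping, $\|f(\bar\theta_k+D_k)-f(\bar\theta_k)\|_\infty\le C\|D_k\|_\infty$. Each remaining term of $f(\theta_k)$ is a product with $1\le i\le2L$ factors $E_k$, and its entries are at most $Cp^{i-1}h^i\le C\eta'\lambda$. Hence
$$\|f(\theta_k)-f(\bar\theta_k)\|_\infty\le C(\|D_k\|_\infty+\eta'\lambda)\le\lambda/8. \tag{12}$$
In particular the variances are bounded, so (10) and (11) apply to the noise stopped at $\nu$. The next two bounds hold for all $k\le\min(\nu,T/\gamma)$, with probability tending to one.

Outside $\mathcal G$, the conditional mean of $(\widehat\Sigma_k-S)_{ab}$ is at most $3\lambda/4$ in absolute value. By (9) and (10), $\|E_k\|_\infty\le C\gamma\log p/(B\lambda)\le h$ in case (a). In case (b), taking $x=0$ in (10) gives $E_k=0$.

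In both cases, the constants in the statement can be chosen so that $\gamma\log p/B$ is an arbitrarily small multiple of $\lambda^2$. Then (9), (11) and (12) give
$$\|D_k\|_\infty\le\eta'\lambda+C\gamma\sum_{i<k}(\|D_i\|_\infty+\eta'\lambda).$$
By Gronwall's inequality, $\|D_k\|_\infty\le C\eta'\lambda\le\eta\lambda$.

Thus $\nu>T/\gamma$. Finally $h\le\eta'\lambda$, $\|D_k\|_F\le C\eta\sqrt p$, and $\|E_k\|_F\le ph\le\eta'\sqrt p$. Taking $\eta$ small completes the proof. □

### 6.3. Proof of Theorem 4

The bound $p^{i-1}h^i$ above ignores cancellation. We recover it by viewing an entry in row $a$ as an odd function of the noise in coordinate $a$, and bounding its gradient.

Decrease $\epsilon$ if necessary so that $z=rp^{-\epsilon}\ge1$. Put
$$g=\frac\gamma B\le\frac zp,\quad\bar z=zp^{\epsilon/2},\quad m=\Big\lceil\frac{\log^5p}{B\lambda^2}\Big\rceil,\quad M=mB,\quad\tau=m\gamma,\quad\eta=p^{-\epsilon/3}.$$
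Then $M\asymp\lambda^{-2}\log^5p$, and
$$M\le p,\qquad\tau\le\eta,\qquad\bar z^L\sqrt{M/p}\,\log p\le\eta. \tag{13}$$
An event is *overwhelming* if it fails with probability $O(p^{-d})$ for every $d$. We write $Y\prec y$ if $\|Y\|_{L^q}=O(p^{d}y)$ for all $q\ge1$ and $d>0$, uniformly in the indices. This relation is preserved by products and by polynomially many maxima. It makes the event $|Y|\le p^dy$ overwhelming for each $d>0$.

We first show that an off-diagonal entry forgets its past within $m$ iterations.

**Lemma 8.** *Fix $a\ne b$. Suppose that the outputs at each iteration are conditionally i.i.d. $\mathbf N(0,\Sigma)$, where $\Sigma\succ0$ is predictable, has bounded diagonal, and satisfies $|\Sigma_{ab}|\le\lambda/\log^3p$. Let $x_0=0$ and $x_i=s_{\gamma\lambda}(x_{i-1}+\gamma(\widehat\Sigma_i)_{ab})$. For $m\le k\le T/\gamma$, it is overwhelming that resetting $x_{k-m}$ to zero, with the same inputs, leaves $x_k$ unchanged.*

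*Proof.* From a state $x$, put $y=x/\gamma+\widehat\Sigma_{ab}$, and call the step a *hit* if $|y|\le\lambda/2$. Suppose that $x\ge0$, the other sign being symmetric. The next state $x'$ satisfies
$$|x'|/\gamma\le y-\lambda/2+2(\lambda/2-y)_+.$$
Given the $b$-th coordinates of the batch, $y$ is Gaussian with mean $x/\gamma+\Sigma_{ab}\widehat\Sigma_{bb}/\Sigma_{bb}$ and variance $v^2\le\Sigma_{aa}\widehat\Sigma_{bb}/B$. On the overwhelming event $\widehat\Sigma_{bb}\le\Sigma_{bb}\log^2p$, the mean is at least $-\lambda/2$ and $v^2\le C\log^2p/B$.

On this event, let $P_i$ be the conditional probability that $|y+i\lambda|\le\lambda/2$. Reflection about $-\lambda/2$ gives $P_1\le P_0$. Translation gives $P_i\le P_1e^{-(i-1)^2\lambda^2/(2v^2)}$ for $i\ge1$. So the conditional mean of $(\lambda/2-y)_+$ is at most
$$\lambda\sum_{i\ge0}(i+1)P_i\le C(\lambda+v^2/\lambda)P_0.$$
The complementary event contributes $o(\lambda)$. With $A=C\log^2p/(B\lambda)\ge\lambda$, we obtain, conditionally on the past,
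$$\mathbb E|x'|/\gamma\le|x|/\gamma-\lambda/4+A\,\mathbb P(\text{hit}).$$
By optional stopping, the mean time to a hit is at most $4(|x|/\gamma+A)/\lambda$.

At time $k-m$, start a trajectory from each multiple of $\gamma\lambda/2$ in $[-2\gamma A,2\gamma A]$. By (9) and (10), it is overwhelming that $|x_{k-m}|\le\gamma A$ and that all these trajectories stay in $[-3\gamma A,3\gamma A]$. From that interval, a stretch of $\lceil32A/\lambda\rceil$ steps contains a hit with conditional probability at least $1/2$. There are $c\log^3p$ such stretches, so it is overwhelming that every trajectory has a hit.

Neighboring trajectories remain within $\gamma\lambda/2$ of each other, so a hit for one sends both to zero. Hence all of them merge by time $k$. By monotonicity, so does the trajectory from $x_{k-m}$. □

*Step 1: a truncated algorithm.* A chain at $\theta$ outputs $R(\theta)\zeta$, where $\zeta\sim\mathbf N(0,I_{(L+1)p})$ and
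$$R(\theta)=\big[(I-\rho\theta)^L,\ \sigma(I-\rho\theta)^{L-1},\ \dots,\ \sigma I\big].$$
Write $\theta=D+E$ for the diagonal and off-diagonal parts. Let $\mathcal K$ be the convex set of symmetric matrices with
$$\|D\|_\infty\le K+1,\qquad\|E\|_{\rm op}\le\bar z,\qquad\|E\|_\infty\le\bar z\sqrt M/p.$$
On $\mathcal K$, a product of factors $D$ and $i\ge1$ factors $E$ has rows and columns of Euclidean norm at most $C\bar z^i\sqrt{M/p}$. By (13), the rows and columns of $R(\theta)$ are therefore bounded, and $\|f(\theta)\|_{\rm op}\le Cp/M$. With a dot denoting a directional derivative, we also have
$$\|\dot R\|_F\le C\big(\|\dot D\|_F+\bar z^{L-1}\|\dot E\|_F\big). \tag{14}$$
For the terms containing $\dot D$, use the row or column bound on a side that contains $E$, if there is one, and the spectral norm on the other side.

Let $X$ be a $p\times M$ matrix whose columns form $m$ batches. Let $\Phi(X)$ be the off-diagonal matrix obtained by running the update of Algorithm 1 on these batches, starting from zero. For $\Delta=X-X'$, (9) gives
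$$|\Phi(X)_{ab}-\Phi(X')_{ab}|\le g\max_h\Big|\sum_{l\ge h}(\Delta_{al}X_{bl}+X'_{al}\Delta_{bl})\Big|.$$
As in the Rademacher–Menshov inequality, split each range $l\ge h$ into dyadic intervals counted from the end, with at most one per scale. At each scale, $\sum_I\|\Delta_IX_I^\top\|_F^2\le\|X\|_{\rm op}^2\|\Delta\|_F^2$, where the subscript selects columns.

Let $\mathcal X$ be the convex set where $\|X\|_{\rm op}\le C_3\sqrt p$ and all rows have norm at most $C_3\sqrt M$, for a large constant $C_3$. On $\mathcal X$, the dyadic bound and the Cauchy–Schwarz inequality give, respectively,
$$\|\Phi(X)-\Phi(X')\|_F\le Cg\sqrt p\,\log p\,\|\Delta\|_F,\qquad\|\Phi(X)-\Phi(X')\|_\infty\le Cg\sqrt M\,\|\Delta\|_F. \tag{15}$$

Let $\Pi$ denote Euclidean projection. The truncated algorithm has states $D_k+E_k$ and is defined as follows.

- The chains of iteration $k$ run at $\Pi_{\mathcal K}(D_{k-1}+E_{k-1})$.
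- The diagonal $D_k$ is updated as in Algorithm 1.
- $E_k=\Phi(\Pi_{\mathcal X}X_{[k]})$, where $X_{[k]}$ holds the last $m$ batches, padded with zeros if $k<m$.

The projections are 1-Lipschitz, and $\Pi_{\mathcal K}$ acts separately on $D$ and $E$. We write $D'_k$ for the projected diagonal. Steps 2 and 3 concern this truncated algorithm.

*Step 2: sensitivity to one coordinate.* Fix $a$. Consider directional derivatives with respect to the $a$-th coordinates of all initial points and noises of all chains. We claim that
$$\sup\|\dot E_k\|_F\prec z/\sqrt p,\qquad\sup\|\dot E_k\|_\infty\prec z\sqrt M/p,\qquad\sup\|\dot D_k\|_F\prec1/\sqrt M, \tag{16}$$
where the suprema are over unit directions. All quantities are locally Lipschitz in the noise. So they are almost surely differentiable, and the Lipschitz bounds pass to their derivatives.

Group the iterations into at most $C/\tau$ windows of length $m$. First restrict the direction to one window $w_0$, which gives a space of dimension $(L+1)M$. Let $X_w$ be the matrix of outputs of window $w$, and put $x_w=\sup\|\dot X_w\|_F$. Let $\Lambda_w\sqrt M$ be the largest row norm of $X_w$. For $k$ in window $w$, the diagonal update and (15) give
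$$\sqrt M\|\dot D_k\|_F\le d_w\stackrel{\rm def}{=}2\tau\sum_{w'\le w}\Lambda_{w'}x_{w'},\qquad\|\dot E_k\|_F\le Cg\sqrt p\,\log p\,(x_{w-1}+x_w). \tag{17}$$

For chain $l$ we have $\dot X_l=\dot R_l\zeta_l+R_l\dot\zeta_l$. Let $b_l=\sup\|\dot R_l\|_F$ and
$$\Xi_w^2=\frac1M\sup\sum_{l\in w}|\dot R_l\zeta_l|^2/b_l^2,\qquad\text{with }0/0=0.$$
For a fixed direction, $\dot R_l/b_l$ is predictable and has Frobenius norm at most one. Also $\mathbb E\,e^{|A\zeta|^2/4}\le\sqrt2$ when $\|A\|_F\le1$. Apply this on a $1/2$-net of at most $5^{(L+1)M}$ directions, and in the same way to the $p$ rows of $X_w$. It follows that $H_w=C\max(1,\Xi_w,\Lambda_w)^2$ satisfies
$$\mathbb P(H_w>u\mid\text{earlier windows})\le e^{-cMu}\qquad(u\ge C). \tag{18}$$

Put $y_w=\mathbf 1\{w=w_0\}+d_{w-1}+\eta x_{w-1}$, which is determined by the earlier windows. By (13), (14) and (17),
$$x_w\le C\mathbf 1\{w=w_0\}+\Xi_w\sqrt M\max_{l\in w}b_l\le H_w(y_w+\eta x_w).$$
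Thus $x_w\le2H_wy_w$ when $H_w\le1/(2\eta)$.

For the remaining event we use a crude bound. Let $u_l=y_w+\sum_{l'\in w,\,l'\le l}(1+|\zeta_{l'}|)\sup|\dot X_{l'}|$. Then $b_l\le p^Cu_{l-1}$, so $u_l\le p^C(1+|\zeta_l|)^2u_{l-1}$. Hence
$$x_w\le y_w\prod_{l\in w}p^C(1+|\zeta_l|)^2.$$
Each fixed moment of this product is $e^{O(M\log p)}$. By (18), the event $H_w>1/(2\eta)$ has conditional probability at most $e^{-cMp^{\epsilon/3}}$, which outweighs it.

So $x_w$ and $\Lambda_wx_w$ are at most $y_w$ times a factor with bounded conditional moments of every order. For fixed $q$, the numbers $Y_w=\|y_w\|_{L^q}$ vanish for $w<w_0$ and satisfy
$$Y_w\le\mathbf 1\{w=w_0\}+C\tau\sum_{w'<w}Y_{w'}+C\eta Y_{w-1}.$$
Summing and applying Gronwall's inequality gives $\sum_wY_w\le C$. Substituting back gives $Y_w\le2^{-(w-w_0)}+C\tau$ and $\|d_w\|_{L^q}\le C\tau$.

Finally, sum over the at most $C/\tau$ choices of $w_0$. For unrestricted unit directions, both $\sup\|\dot X_{[k]}\|_F$ and $\sqrt M\sup\|\dot D_k\|_F$ are bounded in $L^q$. Together with (15), this proves (16).

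*Step 3: cancellation.* Let $W$ be a product of fixed length of factors $D'_k$ and $E_k$, with $i\ge1$ factors $E_k$. We claim that for $a\ne b$,
$$|W_{ab}|\prec z^i\sqrt M/p,\qquad|W_{aa}|\prec z^iM/p. \tag{19}$$
These bounds imply that the rows and columns of $W$ have norm $\prec z^i\sqrt{M/p}$.

Changing the sign of all the noise in coordinate $a$ changes the sign of row and column $a$ of $E_k$, and fixes $D_k$. Indeed, every map in the truncated algorithm commutes with this reflection. So $W_{ab}$ has mean zero given the noise in the other coordinates. We use the Gaussian inequality
$$\|F-\mathbb EF\|_{L^q}\le C_q\big\||\nabla F|\big\|_{L^q}$$
of Pisier (1986), valid for bounded locally Lipschitz $F$ with $C_q$ independent of the dimension. Applied conditionally, it reduces the first bound in (19) to the same bound for $\sup|\dot W_{ab}|$.

We argue by induction on $i$. The factors $D_k'$ are diagonal and bounded, so we may assume that $W$ begins and ends with $E_k$. For $i=1$ the claim follows from (16).

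For $i\ge2$, the derivative is a sum of terms $W_1\dot E_kW_2$ and $W_1\dot D'_kW_2$. Bound the $(a,b)$ entry of each by the norm of row $a$ of $W_1$, times the Frobenius norm of the middle factor, times the norm of column $b$ of $W_2$.

- In a term of the first kind, at least one side contains $E_k$. This gives $\prec z^{i-1}\sqrt{M/p}\cdot z/\sqrt p$.
- In a term of the second kind, both sides contain $E_k$. This gives $\prec z^i(M/p)/\sqrt M$.

Both bounds equal $z^i\sqrt M/p$. The diagonal bound follows by splitting $W$ after its first factor and applying Cauchy–Schwarz. This proves (19).

In particular $\|E_k\|_{\rm op}\le\|E_k^i\|_F^{1/i}\prec zM^{1/(2i)}$ for every $i$. Hence $\|E_k\|_{\rm op}\prec z$. Since $z^{2L}=p^{1-2L\epsilon}\lambda^2$, (19) also gives
$$|f(D_k'+E_k)_{ab}|\prec p^{-2L\epsilon}\lambda,\qquad|f(D_k'+E_k)_{aa}-f(D'_k)_{aa}|\prec p^{-2L\epsilon}. \tag{20}$$

*Step 4: the truncations are inactive.* Each statement below is overwhelming, simultaneously for all $k\le T/\gamma$.

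By Step 3, $\Pi_{\mathcal K}$ does not move $E_k$. By (9), (11), (20) and Gronwall's inequality,
$$\|D_k-\bar\theta_k\|_\infty\le C(p^{-\epsilon}+\sqrt g\log p)=o(1).$$
So by H2, $\Pi_{\mathcal K}$ does not move $D_k$ either.

The rows of $X_{[k]}$ have norm at most $C\sqrt M$, as in (18). For the spectral norm, note that if $G\sim\mathbf N(0,\Sigma)$ and $0\le4u\|\Sigma\|_{\rm op}\le1$, then
$$\mathbb E\,e^{u|x+G|^2}\le\exp\big(u(1+4u\|\Sigma\|_{\rm op})|x|^2+2u\mathsf{Tr}\,\Sigma\big).$$
The columns of $X_{[k]}$ have conditional covariances of spectral norm at most $Cp/M$ and trace at most $Cp$. Fix a unit vector $v\in\mathbb R^M$, and apply the last display to the summands of $X_{[k]}v$, from last to first. Starting from $u=cM/p$, the coefficient at most doubles, because $\sum_lv_l^2=1$. Hence $\mathbb E\exp(cM|X_{[k]}v|^2/p)\le e^{CM}$. A $1/2$-net in $\mathbb R^M$ gives $\|X_{[k]}\|_{\rm op}\le C\sqrt p$. These constants do not depend on $C_3$, so $X_{[k]}\in\mathcal X$ when $C_3$ is large.

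By (20), the covariance condition of Lemma 8 holds at all iterations. We may therefore apply the lemma, after replacing the covariance by $I$ from the first failure of that condition onwards. It shows that $\Phi(X_{[k]})$ equals the off-diagonal recursion run over the whole history. By induction on $k$, the truncated algorithm coincides with Algorithm 1 driven by the same noise. Finally, by (13),
$$\|\theta_k-\bar\theta_k\|_F\le\sqrt p\,\|D_k-\bar\theta_k\|_\infty+\bar z\sqrt M=o(\sqrt p).\qquad\square$$
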